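\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,hyperref}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{Unbiased tests for conditional independence in Ising models of bounded width need order $N\log N$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N$ Gaussian variables, the uniformly most powerful unbiased (UMPU) test of pairwise conditional independence has nontrivial power once the sample size $n$ exceeds $N$. This paper finds the corresponding sample size for the Ising model with unknown graph. For large $N$, a fixed level $\alpha\le 1/2$ and every parameter of bounded width, the UMPU test of $\theta_{1,2}=0$ reaches a prescribed power after order $N\log N+\theta_{1,2}^{-2}$ observations, and no sooner. If $n\le cN\log N$, the power of every unbiased test is within $e^{-cN}$ of its level. The reason is an identifiability theorem: in this range the one-way and two-way margins determine the whole sample, up to order, with probability at least $1-e^{-cN}$. The constants depend on the width bound and are not sharp.
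\end{abstract}

\begin{keyword}
Conditional independence \sep Ising model \sep Tests of Neyman structure \sep Uniformly most powerful unbiased tests \sep Gram matrix \sep Riesz products.
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Let $X=(X_1,\ldots,X_N)$ be a vector of random signs that follows an Ising distribution with couplings $\theta_{i,j}$. Its graph joins $i$ and $j$ when $X_i$ and $X_j$ are conditionally dependent given the other variables, which happens exactly when $\theta_{i,j}\ne0$ \cite{Lauritzen}. The graph can therefore be selected by testing the hypotheses $\theta_{i,j}=0$.

For Gaussian variables, Koldanov, Koldanov, Kalyagin and Pardalos \cite{KKKP} conditioned one sample covariance on all the others and showed that the resulting uniformly most powerful unbiased (UMPU) test is the partial correlation test. It works for every $n>N$, and it yields the best unbiased selection procedure under additive loss \cite{KKKP2}. The same conditioning gives a UMPU test in the Ising model. It also underlies exact logistic regression \cite{Cox,MehtaPatel} and exact tests for contingency tables \cite{DS}. With discrete data, however, the conditional distribution may collapse to one point. As far as we know, the sample size at which this stops happening in the Ising model has not been determined.

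We show that this sample size has order $N\log N$ for large $N$, at every parameter of bounded width. The width is the largest sum of absolute parameters at one node. For $n\le cN\log N$, every unbiased test has power within $e^{-cN}$ of its level. For $n\ge CN\log N$ and a fixed level at most $1/2$, the UMPU test detects couplings of order $n^{-1/2}$. By contrast, order $\log N$ observations suffice to estimate all couplings of such a model to a fixed accuracy \cite{KlivansMeka}. For a coupling of fixed size, unbiasedness thus raises the sample size from $O(\log N)$ to order $N\log N$.

The main step is to prove that for $n\le cN\log N$ the $n\times N$ data matrix is, with high probability, determined up to row order by its column sums and its Gram matrix. For uniformly distributed data and $n\le N-10N/\log N$, this follows from Odlyzko's theorem that the row span contains no other sign vectors \cite{Odlyzko}. See \cite{SHL,KuengTropp} for related factorization results. Those arguments need the rows to span a proper subspace, which fails when $n$ is much larger than $N$. The scale $N\log N$ is familiar from coin weighing, where order $n/\log n$ known random sign vectors determine an unknown one through inner products \cite{ErdosRenyi}. Here none of the columns is known. Our proof uses ideas from the mutual singularity of Riesz products \cite{Peyriere}, Chang's theorem on large spectra \cite{Chang}, and the counting method of Kleitman and Winston \cite{KW}. It also uses an inequality of Kova\v c \cite{Kovac}.

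Section \ref{basic} fixes notation and states the problem. Section \ref{neyman} describes the test of Neyman structure. Section \ref{power} bounds its power for large samples. Section \ref{determine} proves that smaller samples are determined by their sufficient statistics. Section \ref{size} combines the two results.

\section{Basic notations and problem statement.}\label{basic}

The Ising distribution on $\{\pm1\}^N$, $N\ge3$, is
$$
P_\theta(\xi)\propto\exp\Big(\sum_i\theta_i\xi_i+\sum_{i<j}\theta_{i,j}\xi_i\xi_j\Big).
$$
Write $\theta_{j,i}=\theta_{i,j}$. For $\lambda>0$, the parameters of width at most $\lambda$ form the set
$$
\Theta_\lambda=\Big\{\theta:\ |\theta_i|+\sum_{j\ne i}|\theta_{i,j}|\le\lambda\ \mbox{ for all } i\Big\}.
$$
The sample is an $n\times N$ matrix $\bX$ with independent rows drawn from $P_\theta$. Its columns are $x_1,\ldots,x_N$. The problem is to test
\begin{equation}\label{problem}
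h_{1,2}:\theta_{1,2}=0\quad\mbox{vs}\quad k_{1,2}:\theta_{1,2}\ne0,
\end{equation}
with all other parameters unknown.

The sufficient statistics are $s_i=\ip{x_i}{\mathbf 1}$ and $s_{i,j}=\ip{x_i}{x_j}$. Let $T(\bX)$ be the list of all of them except $s_{1,2}$. The sign matrices with a given value of $T$ form a {\it fibre}. We say that $\bX$ is {\it determined} if its fibre contains only the row permutations of $\bX$.

For $\theta\in\Theta_\lambda$, put $\delta=1/(1+e^{2\lambda})$. We use two properties of the sample.
\begin{itemize}
\item[(P1)] Given any collection of other entries, an entry of $\bX$ takes each sign with probability at least $\delta$. Given any collection of complete columns, the entries of another column are independent.
\item[(P2)] If $T(\bX)=T(\bX')$, then $P_\theta(\bX)\le e^{2\lambda n}P_\theta(\bX')$.
\end{itemize}
The first follows by averaging the full conditional probabilities and from the independence of the rows. The second holds because the two values of $s_{1,2}$ differ by at most $2n$.

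Below, $c$ and $C$ are positive constants that depend only on $\lambda$ and may change from line to line. The number of nonzero entries of a vector $u$ is $|u|$.

\section{Test of Neyman structure.}\label{neyman}

Under $h_{1,2}$ the sample is uniformly distributed on each fibre. By \cite[Theorem 4.4.1]{LR}, the UMPU test of level $\alpha$ for (\ref{problem}) is
\begin{equation}\label{umpu}
\varphi^*=\left\{\begin{array}{ll}
0,& c'(T)<s_{1,2}<c''(T),\\
1,& s_{1,2}<c'(T)\ \mbox{ or }\ s_{1,2}>c''(T).
\end{array}\right.
\end{equation}
The thresholds and the randomization at them are chosen so that, under $h_{1,2}$,
$$
E(\varphi^*\mid T)=\alpha,\qquad E(s_{1,2}\varphi^*\mid T)=\alpha E(s_{1,2}\mid T).
$$

Now let $\varphi$ be any test that is unbiased at level $\alpha$, even if only on $\Theta_\lambda$. By continuity, $E_\theta\varphi=\alpha$ on a nonempty open subset of the hyperplane $\theta_{1,2}=0$. Distinct exponential functions are linearly independent on an open set, so the average of $\varphi$ over each fibre is $\alpha$. If a fibre consists of the row permutations of one matrix, then every $P_\theta$ is uniform on it. Hence, for every $\theta$,
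\begin{equation}\label{trivial}
|E_\theta\varphi-\alpha|\le P_\theta(\bX\mbox{ is not determined}).
\end{equation}

\section{Power of the uniformly most powerful unbiased test.}\label{power}

\noindent
{\bf Theorem 1:} {\it Let $0<\alpha\le1/2$ and $\theta\in\Theta_\lambda$. If $n\ge CN\log N$, then}
$$
E_\theta\varphi^*\ge1-\frac{8}{\alpha}\exp(-cn\theta_{1,2}^2).
$$

\noindent
{\it Proof:} it is enough to find one unbiased test with this power. First use only $n'=\lfloor n/2\rfloor$ rows. Let $R$ be the matrix with columns $\mathbf 1,x_3,\ldots,x_N$, and put
$$
D(x)=\{y\in\{\pm1\}^{n'}:R^Ty=R^Tx\}.
$$
Draw $y$ uniformly from $D(x_1)$, and let $\zeta$ be uniform on $[0,1]$. Consider the randomized $p$-value of exact logistic regression,
$$
\pi=P_y\big(\ip{y}{x_2}>\ip{x_1}{x_2}\big)+\zeta\,P_y\big(\ip{y}{x_2}=\ip{x_1}{x_2}\big).
$$
Under $h_{1,2}$, the column $x_1$ is uniform on $D(x_1)$ given $R$, $x_2$ and $R^Tx_1$. So $\pi$ is uniform on $[0,1]$. Let $q$ be the probability over $\zeta$ that $\min(\pi,1-\pi)\le\alpha/2$, and put $g=(q-\alpha)/(1-\alpha)$.

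Compute copies $g_1,g_2$ from two disjoint sets of $n'$ rows, and set
$$
\varphi=\alpha+(1-\alpha)g_1g_2 .
$$
Both copies lie in $[-\alpha/(1-\alpha),1]$. So does their product, because $\alpha\le1/2$. Hence $0\le\varphi\le1$. Moreover, $E_\theta\varphi=\alpha+(1-\alpha)(E_\theta g)^2$, and $E_\theta g=0$ under $h_{1,2}$. Thus $\varphi$ is unbiased on the whole parameter space.

Write $\tau=\theta_{1,2}$ and assume $\tau\ne0$. Apply Markov's inequality to $\pi$ if $\tau>0$ and to $1-\pi$ if $\tau<0$. This gives
\begin{equation}\label{miss}
1-E_\theta\varphi\le2(1-E_\theta q)\le\frac4\alpha\,E_\theta\, e^{\tau\ip{y-x_1}{x_2}/2}.
\end{equation}

Given $R$, the probability that $(x_1,x_2)=(x,w)$ has the form $G(x)e^{\ip{b+\tau x}{w}}$. Here $G$ is constant on each set $D(x)$, and $|b_t|+|\tau|\le\lambda$. Put $M(v)=\prod_t2\cosh(b_t+\tau v_t)$, so that $x_1$ has conditional law $G(x)M(x)$. Let $d$ denote Hamming distance. Strong convexity of $\log\cosh$ on $[-\lambda,\lambda]$ gives
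$$
M\Big(\frac{x+y}2\Big)\le\sqrt{M(x)M(y)}\,e^{-c\tau^2d(x,y)}\le\frac{M(x)+M(y)}2\,e^{-c\tau^2d(x,y)}.
$$
By symmetry in $x$ and $y$,
$$
E_\theta\big(e^{\tau\ip{y-x_1}{x_2}/2}\mid R\big)
=\sum_x\sum_{y\in D(x)}\frac{G(x)M((x+y)/2)}{\#D(x)}
\le E_\theta\big(e^{-c\tau^2d(x_1,y)}\mid R\big).
$$

Choose $\gamma=\gamma(\lambda)>0$ so that a Hamming ball of radius $\gamma n'$ has at most $e^{\delta n'/4}$ points. By (P1), $G(x)M(x)\le e^{-\delta n'}$. The sum $\sum_x1/\#D(x)$ is the number of values of $R^Tx$, which is at most $(n'+1)^N$. Therefore
$$
P_\theta\big(d(x_1,y)\le\gamma n'\mid R\big)\le e^{-3\delta n'/4}(n'+1)^N\le e^{-\delta n'/2}
$$
when $n\ge CN\log N$. Since $|\tau|\le\lambda$, the last expectation in (\ref{miss}) is at most $2e^{-cn\tau^2}$. \hfill$\square$

\section{Sufficient statistics that determine the sample.}\label{determine}

We need two known inequalities. The first is a case of the Kolmogorov--Rogozin inequality \cite{Rogozin}. If $x$ has independent entries, each taking each sign with probability at least $\delta$, then for every nonzero integer vector $u$ and every $L\ge1$,
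\begin{equation}\label{rogozin}
P(|\ip{u}{x}|\le L)\le CL/\sqrt{|u|}.
\end{equation}
The second is due to Kova\v c \cite{Kovac}, extending \cite{KaneTao,DGIM}. For $\mathcal L\subset\{\pm1\}^k$ and $m\ge2$, the equation $y_1+\cdots+y_m=y_{m+1}+\cdots+y_{2m}$ has at most $(\#\mathcal L)^{\log_2\binom{2m}{m}}$ solutions in $\mathcal L$. Let $W$ and $W'$ be independent sums of $m$ independent uniform elements of $\mathcal L$. By the Cauchy--Schwarz inequality and $\binom{2m}{m}\le4^m/\sqrt m$, for every $w$,
\begin{equation}\label{kovac}
P(W-W'=w)\le P(W=W')\le(\#\mathcal L)^{-\frac12\log_2m}.
\end{equation}

\medskip\noindent
{\bf Theorem 2:} {\it For every $\lambda>0$ there are $c_0,c>0$ and $N_0$ with the following property. If $N\ge N_0$, $n\le c_0N\log N$ and $\theta\in\Theta_\lambda$, then}
$$
P_\theta(\bX\mbox{ is determined})\ge1-e^{-cN}.
$$

\noindent
{\it Proof:} a sample that is not determined stays so when rows are appended. We may therefore take $n=\lfloor c_0N\log N\rfloor$, where $c_0$ will be chosen below. Put
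$$
k=\lceil200(4\lambda+5)\,n/\log n\rceil,\qquad z=n^{0.04},\qquad h_0=n^{0.05}.
$$
Then $k/N\to200(4\lambda+5)c_0$. Let $J=\{3,\ldots,k+2\}$. The {\it block} of $\bX$ is the $n\times k$ matrix $A$ formed by the columns in $J$. Its rows are $a_1,\ldots,a_n$. All estimates below are for large $n$ and are uniform in $\theta\in\Theta_\lambda$.

If $\bX'$ lies in the fibre of $\bX$ and has block $A'$, then
\begin{equation}\label{match}
A^Tx_j=A'^Tx_j'\quad\mbox{for all } j,\qquad A^T\mathbf 1=A'^T\mathbf 1 .
\end{equation}
We will measure the difference between $A$ and $A'$ by an integer $h$. For $h\ge h_0$ there are at most $e^{Chk}$ candidates $A'$, while each equation in (\ref{match}) with $j\notin J$ costs a factor $e^{-ch}$. This excludes large $h$. For small $h$ we will identify the rows of $A'$ directly.

Consider a sign matrix $B$ with $k$ columns and at most $n$ rows. A {\it defect} of $B$ is a nonzero vector $u$ with entries in $\{0,\pm1,\pm2\}$ such that at most $n^{0.9}$ coordinates of $B^Tu$ exceed $n^{-0.01}\sqrt{|u|}$ in absolute value. Call $B$ {\it separating} if it has no defect. In that case every nonzero $u$ with entries in $\{0,\pm1,\pm2\}$ satisfies:
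\begin{itemize}
\item[(S1)] $B^Tu\ne0$, even after any $n^{0.9}$ or fewer columns are deleted;
\item[(S2)] $|u|\le n^{0.02}\|B^Tu\|_\infty^2$.
\end{itemize}
Call an $n\times k$ sign matrix $A$ {\it regular} if it becomes separating after at most $z$ rows are deleted. Fix one such submatrix $A_\circ$, with $A_\circ=A$ when $A$ is separating.

\medskip\noindent
{\bf Lemma 1:} {\it The block $A$ is separating with probability at least $1-e^{-ck}$. It is regular with probability at least $1-e^{-(4\lambda+2)n}$.}

\noindent
{\it Proof of Lemma 1:} call $u$ short if $|u|<n^{0.02}$, and long otherwise. Expose the columns one at a time. By (P1) and (\ref{rogozin}), the conditional probability that $|\ip{u}{x_j}|\le n^{-0.01}\sqrt{|u|}$ is at most $p_u$, where $p_u=1-\delta$ for short $u$ and $p_u=Cn^{-0.01}$ for long $u$. A union bound over the exceptional columns shows that $u$ is a defect with probability at most $e^{o(k)}p_u^{k/2}$.

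There are at most $5^n$ long vectors. By the choice of $k$, their total contribution is at most $e^{-(4\lambda+3)n}$. There are $e^{o(k)}$ short vectors, and their total contribution is at most $e^{-ck}$. This proves the first claim.

Suppose that $A$ has no long defect and is not regular. By repeatedly deleting the support of a defect, we find at least $n^{0.02}$ short defects with disjoint supports. Disjoint sets of rows are independent, so this has probability at most $\exp(-ckn^{0.02})$. The second claim follows. \hfill$\square$

\medskip
We now define $h$. Put $\eta=\frac14\sqrt{\delta(1-\delta)}$, so that $\eta\le1/8$. Integrals below are over $\omega\in[0,2\pi)^k$ with the uniform probability measure. For a regular $A$ and a list $F$ of vectors in $\{\pm1\}^k$, set
$$
\nu_A=\prod_{a\ {\rm row\ of}\ A_\circ}(1+\cos\ip{\omega}{a}),\qquad
\phi_F=\prod_{f\in F}(1+\eta\cos\ip{\omega}{f}),\qquad
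Z_F=\int\nu_A\phi_F,
$$
$$
\mathcal L(A,F)=\Big\{a\in\{\pm1\}^k:\ \int\cos\ip{\omega}{a}\,\nu_A\phi_F\ge\eta Z_F\Big\}.
$$
Both products have nonnegative Fourier coefficients, and $Z_F\ge1$. By (S1), $Z_\emptyset=1$.

Let $A'$ be another regular matrix. Start with $F=\emptyset$. As long as some unselected row of $A'_\circ$ lies outside $\mathcal L(A,F)$, add the first such row to $F$. Let $h(A'|A)$ be the final length of $F$. Each step multiplies $Z_F$ by less than $1+\eta^2$. At the end,
\begin{equation}\label{greedy}
Z_F\le(1+\eta^2)^{h(A'|A)},
\end{equation}
and all unselected rows of $A'_\circ$ belong to $\mathcal L(A,F)$. Finally, put
$$
h(A,A')=\max\{h(A'|A),\,h(A|A')\}.
$$

\medskip\noindent
{\bf Lemma 2:} {\it Let $A,A'$ be regular. Let $p,p'$ be product distributions on $\{\pm1\}^n$ under which each entry takes each sign with probability at least $\delta$. Then}
$$
\sum_{x,x':\,A^Tx=A'^Tx'}\sqrt{p(x)p'(x')}\le2^{z}e^{-\eta^2h(A,A')/2}.
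$$

\noindent
{\it Proof of Lemma 2:} by symmetry we may assume that $h(A,A')=h(A'|A)$. Denote this number by $h$, and let $F$ be the selected list. Put
$$
\psi(\omega)=\sum_x\sqrt{p(x)}\,e^{i\ip{\omega}{A^Tx}},
$$
and define $\psi'$ from $p'$ and $A'$ in the same way. The sum in the lemma equals $\int\psi\overline{\psi'}$. If $p_t$ is the probability that entry $t$ is positive, then
$$
|\psi(\omega)|^2=\prod_t(1+r_t\cos\ip{2\omega}{a_t}),\qquad r_t=2\sqrt{p_t(1-p_t)}\in[8\eta,1].
$$
The map $\omega\mapsto2\omega$ preserves the measure on the torus, and each deleted row contributes a factor at most $2$. So the sum is at most $2^z\int\sqrt{\mu\mu'}$. Here $\mu=\prod(1+r_t\cos\ip{\omega}{a_t})$ is taken over the rows of $A_\circ$, and $\mu'$ is the corresponding product over $A'_\circ$. By the Cauchy--Schwarz inequality,
$$
\Big(\int\sqrt{\mu\mu'}\Big)^2\le\int\mu\phi_F\cdot\int\frac{\mu'}{\phi_F}.
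$$

The first integral on the right is a polynomial in the $r_t$ with nonnegative coefficients. It is therefore at most $Z_F$.

For the second integral, use $(1+\eta s)^{-1}\le1+2\eta^2-\eta s$ for $|s|\le1$. The resulting integrand has one factor for each row $a'_t$ of $A'_\circ$. That factor is a trigonometric polynomial of degree at most two in $\ip{\omega}{a'_t}$. By (S1), the integral of the product is the product of the constant terms. The constant term is $1$ for an unselected row, and $1+2\eta^2-\eta r'_t/2\le1-2\eta^2$ for a selected row.

By (\ref{greedy}), the product of the two integrals is at most $(1+\eta^2)^h(1-2\eta^2)^h\le e^{-\eta^2h}$. \hfill$\square$

\medskip\noindent
{\bf Lemma 3:} {\it There is a constant $C_1$, depending on $\lambda$ but not on $c_0$, with the following property. For every regular $A$ and every $h\ge h_0$, at most $e^{C_1hk}$ regular matrices $A'$ satisfy $h(A'|A)\le h$.}

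\noindent
{\it Proof of Lemma 3:} let $F$ have length at most $h$, and suppose that $\mathcal L=\mathcal L(A,F)$ is not empty. Let $\chi(\omega)$ be the average of $e^{i\ip{\omega}{a}}$ over $a\in\mathcal L$, and put $m=\lfloor n^{0.01}\rfloor$. Under the probability density $\nu_A\phi_F/Z_F$, the real part of $\chi$ has mean at least $\eta$. This density is at most $2^h\nu_A$. Jensen's inequality gives
$$
\eta^{2m}\le2^h\int|\chi|^{2m}\nu_A=2^h\sum_u2^{-|u|}P(W-W'=A_\circ^Tu),
$$
where $u$ has entries in $\{0,\pm1\}$ and $W,W'$ are as in (\ref{kovac}).

Since $\|W-W'\|_\infty\le2m$, property (S2) shows that only vectors with $|u|\le4n^{0.04}$ contribute. There are at most $(2n+1)^{4n^{0.04}}$ of them. By (\ref{kovac}),
$$
\tfrac12\log_2m\cdot\log\#\mathcal L\le h\log2+2m\log(1/\eta)+4n^{0.04}\log(2n+1)\le Ch .
$$
Hence $\#\mathcal L\le\exp(Ch/\log n)$.

To specify $A'$, first mark each row as deleted, selected or unselected. This can be done in at most $3^n$ ways. Next give the deleted and selected rows, in at most $2^{(z+h)k}$ ways. This fixes $\mathcal L$, so the unselected rows can be given in at most $\exp(Chn/\log n)$ ways. Since $n/\log n\le k$, the product of these bounds is at most $e^{C_1hk}$. \hfill$\square$

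\medskip
The next lemma handles small $h$. A list of vectors is identified with the matrix that has them as rows.

\medskip\noindent
{\bf Lemma 4:} {\it With probability at least $1-e^{-ck}$, the block $A$ is separating and has the following two properties.
\begin{itemize}
\item[(a)] Delete any $n^{0.8}$ or fewer columns, and take any $n^{0.8}$ or fewer rows. The only sign vectors in their real span are these rows and their negatives.
\item[(b)] For every list $H$ of at most $2h_0$ vectors in $\{\pm1\}^k$, there are a subspace $V$ of dimension at most $3n^{0.6}$ and a set $I$ of at most $n^{0.7}$ columns with the following property. Every sign vector of the form $A^Tu+H^Tv$, where $u,v$ have entries in $\{0,\pm1\}$, either lies in $V$ or agrees outside $I$ with some $\pm a_t$.
\end{itemize}}

\noindent
{\it Proof of Lemma 4:} we use the following observation twice. If $b_1,b_2\ne0$, then $b_0\pm b_1\pm b_2$ takes at least three values. So, for two independent signs as in (P1), it belongs to $\{\pm1\}$ with probability at most $1-\delta^2$.

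(a) This is a form of Odlyzko's argument \cite{Odlyzko}. If (a) fails, then after the deletion some sign vector $y$ is a combination of linearly independent rows with at least two nonzero coefficients. Choose a set $Q$ of columns on which these rows form an invertible matrix. The coefficients are determined by the columns in $Q$ and by $y_Q$.

The deleted columns, the rows, $Q$ and $y_Q$ can be chosen in $e^{o(k)}$ ways. For each choice, expose the columns in $Q$ and then the other undeleted columns. Each of the latter gives a value $\pm1$ with conditional probability at most $1-\delta^2$. So (a) fails with probability at most $e^{o(k)}(1-\delta^2)^{k/2}$.

(b) Call $(u,v)$ admissible if $|u|\le n^{0.13}$ and $A^Tu+H^Tv$ is a sign vector. For a separating $A$, the first condition follows from the second by (S2), because $\|A^Tu\|_\infty\le2h_0+1$. There are at most $e^{2h_0k}$ lists $H$, and $e^{o(k)}$ pairs $(u,v)$ with $|u|\le n^{0.13}$.

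Consider a sequence of $r=\lceil n^{0.06}\rceil$ pairs in which each $u$ has at least two nonzero entries outside the supports of the earlier ones. Designate two such rows for each pair. Condition on all undesignated rows. Then expose the designated rows in the order of the pairs, one coordinate at a time. By the observation above, all $r$ pairs are admissible with probability at most $(1-\delta^2)^{kr}$. The union bound over $H$ and the sequences is
$$
e^{2h_0k}\big(e^{o(k)}(1-\delta^2)^k\big)^r\le e^{-k}.
$$

Outside this event, take for each $H$ a maximal admissible sequence of this kind. Let $U$ be the union of its supports. Then $\#U\le n^{0.2}/2$, and every admissible $u$ has at most one nonzero entry outside $U$. Let $\mathcal Y$ be the set of combinations, with coefficients $0,\pm1$, of $H$ and the rows in $U$. It has at most $3^{n^{0.2}}$ elements, and its span has dimension at most $n^{0.2}$. Every sign vector in (b) either belongs to $\mathcal Y$ or equals $\pm(a_t+w)$ with $t\notin U$ and $w\in\mathcal Y$.

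Now fix any $H$ and any set $U$ of at most $n^{0.2}/2$ rows, and condition on the rows in $U$. Call $t\notin U$ exceptional if $a_t+w$ is a sign vector for some $w\in\mathcal Y$ with $|w|>\sqrt n$. Each nonzero entry of $w$ allows at most one value of the corresponding entry of $a_t$. The rows are thus exceptional independently, each with probability at most
$$
3^{n^{0.2}}(1-\delta)^{\sqrt n}\le e^{-c\sqrt n}.
$$
The probability of more than $n^{0.6}$ exceptional rows is at most $\exp(-cn^{1.1})$. There are at most $\exp(n^{1.05})$ choices of $H$ and $U$. So, except with probability $e^{-k}$, there are at most $n^{0.6}$ exceptional rows for every choice.

Let $V$ be spanned by $\mathcal Y$ and the exceptional rows. Let $I$ be the union of the supports of all $w\in\mathcal Y$ with $|w|\le\sqrt n$. A basis chosen among these vectors has the same union of supports, so $\#I\le n^{0.7}$. These $V$ and $I$ satisfy (b). Lemma 1 completes the proof. \hfill$\square$

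\medskip
We return to Theorem 2. There are three kinds of matrices $\bX'$ to consider in the fibre of $\bX$.

\medskip\noindent
{\it Regular blocks with large $h$.} Let $\mathcal E$ be the event that $A$ is regular and that the fibre of $\bX$ contains a matrix with a regular block $A'$ such that $h(A,A')>h_0$. By (P2),
$$
P_\theta(\mathcal E)\le e^{\lambda n}\sum\sqrt{P_\theta(\bX)P_\theta(\bX')},
$$
where the sum is over all pairs with such blocks that satisfy $A^Tx_j=A'^Tx'_j$ for $j\notin J$.

Write each probability as the probability of the block times the successive conditional probabilities of the other $N-k$ columns. By (P1), Lemma 2 applies to each pair of conditional distributions. Summing from the last column backwards gives
$$
P_\theta(\mathcal E)\le e^{\lambda n}\sum_{h(A,A')>h_0}\sqrt{P_\theta(A)P_\theta(A')}\,\big(2^ze^{-\eta^2h(A,A')/2}\big)^{N-k}.
$$

Choose $c_0$ so small that $k\le N/2$ and $C_1k\le\eta^2N/16$ for large $N$. Since $z=o(h_0)$, the last factor is at most $e^{-\eta^2h(A,A')N/8}$. Bound the geometric mean of the two probabilities by their arithmetic mean. The symmetry of $h$ and Lemma 3 then give
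$$
P_\theta(\mathcal E)\le e^{\lambda n}\sum_{h>h_0}e^{C_1hk-\eta^2hN/8}\le e^{-n},
$$
because $h_0N/n\to\infty$.

\medskip\noindent
{\it Regular blocks with small $h$.} Suppose that $A$ has the properties in Lemma 4. Let $\bX'$ lie in the fibre of $\bX$, with $A'$ regular and $h(A,A')\le h_0$. We show that $\bX'$ is a row permutation of $\bX$.

Let $H$ consist of the selected list $F$ and the deleted rows of $A'$. It has at most $2h_0$ elements. Every other row of $A'$ lies in $\mathcal L(A,F)$, so it is a frequency of $\nu_A\phi_F$. Thus every row of $A'$ has the form $A^Tu+H^Tv$ with coefficients $0,\pm1$. Take $V$ and $I$ from Lemma 4(b).

Suppose that $r$ rows of $A'_\circ$ lie in $V$. By (S1), their $2^r$ subset sums are distinct. These sums have integer entries in $[-n,n]$, and a vector in $V$ is determined by $\dim V$ fixed coordinates. So $2^r\le(2n+1)^{\dim V}$, and $r+z\le n^{0.7}$.

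Delete the columns in $I$, and denote the resulting matrices by $B$ and $B'$. Every row of $A'_\circ$ outside $V$ gives a row of $B'$ that equals a row of $B$ up to sign. By (S1) for $A'_\circ$, no row of $B$ is matched twice. The same number of rows, at most $n^{0.7}$, remains unmatched in each matrix.

The matched rows cancel in the identity $B^TB=B'^TB'$. The two unmatched submatrices therefore have the same Gram matrix, and hence the same row span. The unmatched rows of $B$ are linearly independent by Lemma 4(a) and (S1). So the unmatched rows of $B'$ are linearly independent too. By Lemma 4(a), they are the unmatched rows of $B$ up to signs and order.

After permuting the rows of $\bX'$, we thus have $B'={\rm diag}(\sigma)B$ for a sign vector $\sigma$. By (\ref{match}), $B^T(\mathbf 1-\sigma)=0$, so $\sigma=\mathbf 1$ by (S1). Then (\ref{match}) gives $B^T(x_j-x'_j)=0$ for every $j$. Another use of (S1) yields $\bX'=\bX$.

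\medskip\noindent
{\it Blocks that are not regular.} Let $\mathcal G$ be the set of matrices $\bX$ with a separating block such that every member of the fibre with a regular block is a row permutation of $\bX$. We have proved that $P_\theta(\mathcal G)\ge1-e^{-cN}$. Each fibre contains at most $n!$ elements of $\mathcal G$, all with the same probability.

Let $\kappa(\bX')$ be the number of row permutations that fix $\bX'$. If a fibre contains a matrix $\bX'$ whose block is not regular, then it contains all $n!/\kappa(\bX')$ distinct row permutations of $\bX'$. None of these has a regular block. By (P2), the part of $\mathcal G$ that lies in such fibres has probability at most
\begin{equation}\label{irregular}
e^{2\lambda n}E_\theta\big[\kappa(\bX)\,\mathbf 1\{A\mbox{ is not regular}\}\big].
\end{equation}

We have $\kappa(\bX)=\prod_t(1+m_t)$, where $m_t$ counts the earlier rows equal to row $t$. Given the earlier rows, the mean of $(1+m_t)^2$ is at most $1+n^3(1-\delta)^N$. Hence $E_\theta\kappa^2\le2$. By the Cauchy--Schwarz inequality and Lemma 1, (\ref{irregular}) is at most $2e^{-n}$. Every other element of $\mathcal G$ is determined. This proves Theorem 2. \hfill$\square$

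\medskip
The order $N\log N$ in Theorem 2 cannot be improved. There are at most $(n+1)^{N^2}$ fibres, and each matrix has probability at most $(1-\delta)^{nN}$. So $\bX$ is determined with probability at most $(n+1)^{N^2}n!\,(1-\delta)^{nN}$. This tends to zero for $n=\lceil CN\log N\rceil$ with $C$ large, and the probability of being determined does not increase with $n$.

\section{Sample size of the uniformly most powerful unbiased test.}\label{size}

Let $n^*(\theta)$ be the smallest sample size at which the test (\ref{umpu}) has power at least $\beta$ at $\theta$.

\medskip\noindent
{\bf Theorem 3:} {\it Fix $\lambda>0$, $0<\alpha\le1/2$ and $\alpha<\beta<1$. For all sufficiently large $N$ and all $\theta\in\Theta_\lambda$, the following statements hold.
\begin{itemize}
\item[(i)] If $n\le c_0N\log N$, then every test $\varphi$ of (\ref{problem}) that is unbiased at level $\alpha$ on $\Theta_\lambda$ satisfies $|E_\theta\varphi-\alpha|\le e^{-cN}$.
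\item[(ii)] If $\theta_{1,2}\ne0$, then
$$
b_1\big(N\log N+\theta_{1,2}^{-2}\big)\le n^*(\theta)\le b_2\big(N\log N+\theta_{1,2}^{-2}\big),
$$
where $b_1,b_2>0$ depend only on $\lambda$, $\alpha$ and $\beta$.
\end{itemize}}

\noindent
{\it Proof:} statement (i) follows from Theorem 2 and (\ref{trivial}). It implies that $n^*(\theta)>c_0N\log N$ once $e^{-cN}<\beta-\alpha$.

Let $\theta^0$ be obtained from $\theta$ by setting $\theta_{1,2}=0$. The variance of $X_1X_2$ is at most one under every parameter, so the Kullback--Leibler divergence of $P_\theta$ from $P_{\theta^0}$ is at most $\theta_{1,2}^2/2$ per observation. By Pinsker's inequality,
$$
E_\theta\varphi^*\le\alpha+|\theta_{1,2}|\sqrt n/2 .
$$
Thus $n^*(\theta)\ge4(\beta-\alpha)^2\theta_{1,2}^{-2}$, which completes the lower bound in (ii). The upper bound follows from Theorem 1. \hfill$\square$

\section{Concluding remarks}

The results apply to every pair $(i,j)$, and so to model selection. As in \cite{KKKP2}, let a false edge cost $1-\alpha$ and a missed edge cost $\alpha$. Under the conditions of Theorem 3(i), every procedure built from unbiased edge tests of level $\alpha$ has risk
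$$
\binom N2\alpha(1-\alpha)+O(N^2e^{-cN}).
$$
The leading term is the risk of ignoring the data and including each edge with probability $\alpha$. On the other hand, suppose that $\theta\in\Theta_\lambda$, that $n\ge CN\log N$, and that all nonzero couplings exceed $C\sqrt{\log N/n}$ in absolute value. Then Theorem 1 with $\alpha=N^{-3}$ shows that the UMPU tests recover the graph with probability $1-O(1/N)$.

The proof of Theorem 2 uses only that the rows are independent and identically distributed and satisfy (P1) and (P2). These properties hold, with $2\lambda$ in place of $\lambda$, for any distribution proportional to $P_\theta e^{f}$ with $\theta\in\Theta_\lambda$ and $|f|\le\lambda$. For large $N$ and $n\le cN\log N$, exact conditional goodness-of-fit tests of the full pairwise model therefore have power within $e^{-cN}$ of their level against such alternatives. A single bounded three-way interaction is one example.

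We have determined the threshold only up to a factor that depends on $\lambda$, and the proof requires $N$ to be very large. Whether the transition is sharp, and at which multiple of $N\log N$, remains open.

\end{document}
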